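# The Optimal Error Exponent for Identifying Continuous-time Nonlinear Autoregressions in a Finite-Precision Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the $p$ parameters of $x^{(m)}=f_\theta(x,\dots,x^{(m-1)})+u$ can be learned when a bounded input is chosen by feedback and the state must stay in a bounded set. The function $f_\theta$ is analytic, affine in $\theta$, and satisfies two algebraic nondegeneracy conditions. The parameter and initial state are known approximately. The sensor and actuator make arbitrary errors of small fixed size, and the applied input is logged exactly for use afterwards. In every state dimension, we find the supremum of the exponents $E$ for which worst-case error $O(e^{-ET})$ can be guaranteed after time $T$. It is the greatest depth at which $p$ valleys fit into the graphs of the integrated Floquet exponents. It is positive exactly when some ordered Floquet exponent takes both signs on periodic motions, and every smaller exponent is attained by iterated linear filtering. We compute it for the van der Pol oscillator and for the pendulum, where it vanishes without friction.

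**Keywords:** system identification, experiment design

## 1 Introduction

How accurately can a law of motion be recovered from imperfect samples in a given time?

Kuang and Lin [1] study this question for nonlinear autoregressions, in which the highest derivative of the output is linear in an unknown parameter. They remove the leading bias that measurement noise causes in direct estimators, and they take the rate $n^{-1/2}$ of the prediction error method as the benchmark. Two further obstacles appear in their discussion. Sensitivity to initial conditions defeats the prediction error method on the Lorenz system, and feedback is another source of bias.

We show that sensitivity and feedback, used together, can remove the effect of measurement noise exponentially fast. A controller first holds the plant where some direction contracts, and then where that direction expands. The fact that the recorded input kept the state bounded is then an exponentially accurate equation for the parameter. The measurements do not occur in this equation, so their errors may be biased, correlated or adversarial.

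Our main result is the exact exponent. It depends only on the number of parameters and on the convex set of Floquet exponents that the plant can be made to exhibit. No persistency of excitation is assumed, and the plant need not have a stable operating point or a dominant mode.

The setting differs from [1]. We design the input, which enters each equation with known gain. The features are analytic, and the result is local in the parameter. The matching lower bound is a worst-case bound for loops whose sensor and actuator both have finite precision. Table 1 compares guarantees, and Appendix A discusses earlier work.

| Result | Input | Noise | Error |
|---|---|---|---|
| Debiased regression [1] | given | independent, measurement | $h^\beta+n^{-1/2}h^{\gamma-\alpha/2}+h^{3\gamma}$ |
| Smoothing, fixed $T$ [3, 4] | not designed | independent, measurement | $n^{-1/2}$ |
| Stable linear plants [5] | designed | bounded, arbitrary | order of the noise bound |
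| Active learning [6] | feedback | process | $n^{-1/2}$, up to logarithms |
| Theorem 1 | feedback | small, arbitrary, sensor and actuator | $e^{-ET}$ for $E<E_p$, impossible for $E>E_p$ |
| Corollary 10 | feedback | independent, measurement | $e^{-ET}$ for $E<E_p$, with probability $1-CTe^{-c/h}$ |

*Table 1. Here $h$ is the sampling period, $n=T/h$, and $\alpha,\beta,\gamma$ are the filter constants of [1]. Each row has its own hypotheses.*

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $a^\pm$ for positive and negative parts, and $[a\ldots b]$ for an interval of integers. Constants $C,c>0$ may change from line to line but never depend on $T$ or $h$.

For an invertible matrix $X$, the vector $\kappa(X)$ lists the logarithms of its singular values in nonincreasing order. Its leading $k\times k$ minor is $\det_kX$.

For $\lambda\in\mathbb R^D$, put $\lambda_{\le k}=\lambda_1+\dots+\lambda_k$ and $e^\lambda=\operatorname{diag}(e^{\lambda_i})$. Thus $\|\wedge^kX\|=\exp\kappa(X)_{\le k}$.

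A homogeneous polynomial $\pi$ in the entries of a matrix has norm $\|\pi\|=\max_{\|K\|\le1}|\pi(K)|$.

## 3 Problem statement

The output $x\in\mathbb R^d$ has state $\xi=(x,\dots,x^{(m-1)})\in\mathbb R^D$, where $D=md$. It obeys

$$x^{(m)}=f_\theta(\xi)+u,\qquad f_\theta(\xi)=\phi_0(\xi)+\phi(\xi)^\intercal\theta,\qquad\theta\in\mathbb R^p.\tag{1}$$

Equivalently, $\dot\xi=A\xi+B(f_\theta(\xi)+u)$, where $(A,B)$ is a chain of integrators. We are given a nominal parameter $\theta_0$, a safe set $\Omega$, and a rest state $\xi_*=(x_*,0,\dots,0)\in\Omega$.

The measurements and the applied input are

$$z_i=x(ih)+\epsilon_i,\qquad u(t)=u^c(t)+w(t).$$

A *controller* determines the command $u^c(t)$ from the measurements taken up to time $t$. An *estimator* is a function of all the measurements and of $u$ on $[0,T]$. Inputs are piecewise continuous.

A *$\delta$-scenario* is a choice of $\theta,\xi(0),\epsilon,w$ with

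$$|\theta-\theta_0|,\quad|\xi(0)-\xi_*|,\quad\sup_i|\epsilon_i|,\quad\sup_t|w(t)|\ \le\ \delta.$$

A *path* is a continuous curve $\gamma=(x,\dots,x^{(m-1)})$ for which $x^{(m)}$, denoted $\gamma^{(m)}$, is piecewise continuous. Every path solves (1) for some input. A *loop* is a path from $\xi_*$ to $\xi_*$.

Along a path, the variational equation is

$$\dot\zeta=J(\gamma)\zeta+B\phi(\gamma)^\intercal\Delta,\qquad J=A+B\,\partial f_{\theta_0}.\tag{2}$$

Its transition matrices are $\Phi(t,s)$. Over the whole path, it maps $\zeta$ to $\Phi\zeta+R\Delta$.

**Assumption 1 (Regularity).** The functions $\phi_0$ and $\phi$ are real analytic on $\mathbb R^D$. The set $\Omega$ is bounded and open. For some $S_0$, any two of its states are joined by a path in $\Omega$ of duration at most $S_0$.

This condition on $\Omega$ holds for balls if $m=1$, and for boxes symmetric in the velocity if $m=2$.

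**Assumption 2 (No hidden linear structure).** The matrices $\Phi/(\det\Phi)^{1/D}$ of loops in $\mathbb R^D$ are Zariski dense in $SL_D(\mathbb R)$.

There is a simple test when $J$ depends only on $x$, possibly after a state-dependent linear change of the variable $\zeta$. A loop can move quickly to $x$, wait, and return quickly, so $e^{tJ(x)}$ is a limit of loop matrices. It therefore suffices that the matrices $J(x)$ generate a Lie algebra containing $\mathfrak{sl}_D$.

**Assumption 3 (No translation symmetry).** If $\phi(\xi)^\intercal\Delta=\partial_xf_{\theta_0}(\xi)\,b$ for all $\xi$, with constant $\Delta\in\mathbb R^p$ and $b\in\mathbb R^d$, then $\Delta=0$.

Some condition of this kind is needed. If translating $x$ preserves the model class, then a constant sensor offset looks like a change of parameter. Assumption 3 holds when the features are linearly independent and vanish at $0$, and $\partial_xf_{\theta_0}(0)$ is invertible. This covers all three examples below.

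**Problem.** For which $E$ is there a $\delta>0$ such that bounded commands can guarantee $\xi(t)\in\Omega$ and $|\hat\theta-\theta|=O(e^{-ET})$ in every $\delta$-scenario?

## 4 Solution idea

### 4.1 One equation from each valley

Take $D=1$ and suppose the plant tracks a reference path. To first order, the tracking error satisfies
$$\dot\zeta=\dot\Lambda\zeta+\phi^\intercal\Delta+\bar u,$$
where $\Lambda=\int J$, $\Delta=\theta-\theta_0$, and $\bar u$ is known from the input log. Hence

$$\int_{t_-}^{t_+}e^{\Lambda(t_0)-\Lambda(t)}(\phi^\intercal\Delta+\bar u)\,dt=\Big[e^{\Lambda(t_0)-\Lambda(t)}\zeta(t)\Big]_{t_-}^{t_+}.$$

If $\Lambda(t_0)$ lies $ET$ below both $\Lambda(t_-)$ and $\Lambda(t_+)$, the right side is $O(e^{-ET})$. Each valley of $\Lambda$ thus gives one accurate equation for $\Delta$. In dimension $D$ there are $D$ such curves, and their slopes cannot be chosen independently.

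### 4.2 The exponent

The *Floquet vector* of a path of period $\ell$ lists the numbers $\ell^{-1}\log|z|$ in nonincreasing order, where $z$ runs over the eigenvalues of $\Phi(\ell,0)$. Let $\mathcal J\subset\mathbb R^D$ be the closure of the set of Floquet vectors of periodic paths in $\Omega$.

**Definition.** A *profile* is a Lipschitz curve $\Lambda:[0,1]\to\mathbb R^D$ with $\Lambda(0)=0$ and $\dot\Lambda\in\mathcal J$ almost everywhere. A *valley of depth $E>0$* in coordinate $i$ is a triple $s_-<s_0<s_+$ such that

$$\Lambda_i(s_-)-\Lambda_i(s_0)\ge E,\qquad\Lambda_i(s_+)-\Lambda_i(s_0)\ge E.$$

We count valleys over all coordinates. Valleys in the same coordinate must have disjoint intervals $(s_-,s_+)$. Set

$$E_p=\sup\{E>0:\text{some profile has }p\text{ valleys of depth }E\},$$

with $E_p=0$ if this set is empty.

**Theorem 1 (Optimal exponent).** *Let Assumptions 1–3 hold.*

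*(a) If $0<E<E_p$, there are $\delta,C>0$ with the following property. For all $T\ge1$ and $h\le\delta$, some controller with $|u^c|\le C$ and some estimator ensure, in every $\delta$-scenario, that the state stays in $\Omega$ and*
$$|\hat\theta-\theta|\le Ce^{-ET}.$$

*(b) Let $E>E_p$ and $\delta,C>0$, and let $T$ be sufficiently large. Take any $h$, any estimator, and any controller with $|u^c|\le C$ that keeps the state in $\Omega$ in every $\delta$-scenario. Then some $\delta$-scenario has*
$$|\hat\theta-\theta|\ge e^{-ET}.$$

Call coordinate $i$ *active* if it takes both signs on $\mathcal J$.

**Corollary 2.** *Under Assumptions 1–3, exponential accuracy is possible if and only if some coordinate is active. If an active coordinate has range $[-b,a]$ on $\mathcal J$, then*
$$E_p\ge\frac1p\,\frac{ab}{a+b},$$
*with equality if it is the only active coordinate.*

*Proof.* Only active coordinates have valleys. A valley of depth $E$ in this coordinate takes time at least $E/a+E/b$. Alternating between the extreme slopes attains that time. ∎

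### 4.3 Contributions

Three steps lead from §4.1 to Theorem 1.

1. Inserting suitable short loops makes the equations from different valleys linearly independent. This replaces an excitation assumption.
2. Nonlinear coupling between coordinates costs nothing in the exponent, even when their valleys overlap in time (§6).
3. Without $p$ deep valleys, two distinct parameters produce identical records, whatever the controller (§7).

## 5 Dynamical primitives

The following lemmas are proved in Appendices B–F. Assumptions 1–3 are in force.

**Lemma 3 (Generic paths).** *Let $\pi$ range over homogeneous polynomials of a fixed degree.*

*(a) There are finitely many loops in $\Omega$ and a $c>0$ such that every $\pi$ satisfies $|\pi(\Phi)|\ge c\|\pi\|$ on one of them.*

*(b) There is a duration $S$ such that, for all $\delta',C'>0$, some $c>0$ has the following property. Given $\pi$ and a path in $\Omega$ on $[0,S]$ with $|\gamma^{(m)}|\le C'$, one can arrange $|\pi(\Phi)|\ge c\|\pi\|$ by adding to $x$ a function in $C_c^\infty(0,S)$ of $C^m$ norm at most $\delta'$.*

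We also use this for polynomials that are homogeneous in each of $N$ matrix arguments. If such a polynomial has modulus at least $1$ at some tuple of orthogonal matrices, replacing the arguments one at a time gives modulus at least $c^N$.

**Lemma 4 (Floquet set).** *The set $\mathcal J$ is compact and convex. Every path in $\Omega$ of duration $\ell$ satisfies $\operatorname{dist}(\kappa(\Phi),\ell\mathcal J)\le C$. Call a vector regular if its entries are distinct and its active entries are nonzero. The regular Floquet vectors of loops in $\Omega$ are dense in $\mathcal J$.*

**Lemma 5 (Automatic excitation).** *Let $G\subset GL_D(\mathbb C)\times\mathbb C^{D\times p}$ be the Zariski closure of the pairs $(\Phi,R)$ of loops in $\Omega$. If $(\Phi,R)\in G$, then $(\Phi,R')\in G$ for every $R'$.*

**Lemma 6 (Diagonal form).** *Let $\Phi(t,s)$ be transition matrices on a subset of $[0,T]$ containing both endpoints, and let $\Lambda$ be $\mathbb R^D$-valued with $\Lambda(0)=0$. Suppose that, for all $k$ and all $s\le t$,*

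$$\|\wedge^k\Phi(t,s)\|\le Ce^{\Lambda_{\le k}(t)-\Lambda_{\le k}(s)},\qquad|{\det}_k(O\,\Phi(T,0)\,O')|\ge C^{-1}e^{\Lambda_{\le k}(T)},$$

*where $O$, $O'$ and their inverses have norm at most $C$. Then*

$$\Phi(t,s)=Q(t)\,e^{\Lambda(t)-\Lambda(s)}\,Q(s)^{-1},$$

*with $Q$ and $Q^{-1}$ bounded in terms of $C$ and $D$. The first $k$ columns of $Q(t)$ have the same span as those of $\Phi(t,0)O'$. The remaining columns are annihilated by the first $k$ rows of $O\Phi(T,t)$.*

For a finite sequence, write $\operatorname{up}(k)=\sum_j(k_{j+1}-k_j)^+$.

**Lemma 7 (One weight for all coordinates).** *Let $\kappa_1,\dots,\kappa_N\in[-L,L]^D$ have nonincreasing entries, and put $\kappa_{j,0}=L$ and $\kappa_{j,D+1}=-L$. Suppose the partial sums $\kappa_1+\dots+\kappa_j$, $j\in[0\ldots N]$, have fewer than $p$ valleys of depth $a>0$. Then there are $k_1,\dots,k_N\in[0\ldots D]$ and $W_0,\dots,W_N\in[0,a]$ with*

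$$\operatorname{up}(k)<p,\qquad\kappa_{j,k_j+1}\le W_j-W_{j-1}\le\kappa_{j,k_j}.$$

## 6 An estimator that attains the exponent

The estimator needs only the input log and the fact that the plant stayed near the reference. Theorem 1(a) follows from the next theorem and the tracking controller of Lemma 9. For bounded $T$, it suffices to hold the plant near $\xi_*$ and report $\theta_0$.

**Theorem 8.** *Let $0<E<E_p$. There are $\rho,C>0$ and, for each large $T$, a reference path $\gamma$ on $[0,T]$ with the following properties. It is assembled from a fixed finite set of loops in $\Omega$, followed by a rest at $\xi_*$. Suppose that $|\theta-\theta_0|\le\rho$, that $|\xi-\gamma|\le\rho$ on $[0,T]$, and that the input log is accurate to $\eta\ge0$. Then $r$ steps of iteration (6) give*

$$|\hat\theta-\theta|\le C\,(e^{-ET}+\eta+2^{-r}).$$

*Proof.* **The profile.** Fix $E<E'<E_p$ and a profile with $p$ valleys of depth greater than $E'$. By Lemma 4, it can be uniformly approximated by a polygon $\bar\Lambda$ whose $N$ slopes are regular Floquet vectors of loops $\sigma_1,\dots,\sigma_N$ in $\Omega$. Perturb the lengths of the pieces so that each active coordinate takes distinct values at the vertices. The $p$ valleys keep depth $E'$.

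Move each $s_0$ to the minimizer of $\bar\Lambda_i$ on $[s_-,s_+]$. This minimizer is unique and is an interior vertex. Choose $0<\nu\le E'-E$ so small that the entries of each slope differ by at least $2\nu$, and

$$\bar\Lambda_i(s)-\bar\Lambda_i(s_0)\ge\nu|s-s_0|\quad\text{on each valley}.\tag{3}$$

Put $\Lambda(t)=T\bar\Lambda(t/T)$.

**The reference.** Repeat $\sigma_1$ a number $n_1$ of times, run a connecting loop, repeat $\sigma_2$ a number $n_2$ of times, and so on. Finish with a rest of bounded duration. Choose the $n_j$ so that the connections occur within bounded time of the vertices of $\Lambda$.

The matrix of $\sigma_j$ has a real eigenbasis in which it is a diagonal matrix $\Sigma_j$, with entries of strictly decreasing modulus. Write the pair of the $j$th connecting loop as $(K_j,R_j)$, using the eigenbasis of $\sigma_j$ at its start and that of $\sigma_{j+1}$ at its end. The connecting loops will be fixed below, independently of $T$, with all $\det_kK_j\ne0$.

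The upper bounds of Lemma 6 hold by submultiplicativity. As $T\to\infty$, the matrix $\wedge^k\Sigma_j^{n_j}$ divided by its leading entry tends to the coordinate projection onto $e_1\wedge\dots\wedge e_k$. Therefore

$${\det}_k\big(\Sigma_N^{n_N}K_{N-1}\cdots K_1\Sigma_1^{n_1}\big)\Big/\prod_j{\det}_k\Sigma_j^{n_j}\ \longrightarrow\ \prod_j{\det}_kK_j\ne0.$$

So Lemma 6 applies and gives $Q(t)$.

**Two filters for each valley.** Consider a valley in coordinate $i$, with times $t_\pm=Ts_\pm$ and $t_0=Ts_0$. On $[t_-,t_+]$, define

$$W(t)=\Lambda_i(t)-\Lambda_i(t_0)-\nu|t-t_0|,\qquad\|g\|_W=\sup_te^{-W(t)}|g(t)|.$$

Then $W\ge0$ by (3), and $W(t_\pm)\ge ET$.

Let $a_l(t)=t_+$ if $l<i$, or if $l=i$ and $t>t_0$. Otherwise let $a_l(t)=t_-$. Define

$$(Q^{-1}\mathcal Gg)_l(t)=\int_{a_l(t)}^te^{\Lambda_l(t)-\Lambda_l(s)}(Q^{-1}g)_l(s)\,ds,$$

$$\mathcal Mg=\int_{t_-}^{t_+}e^{\Lambda_i(t_0)-\Lambda_i(s)}(Q^{-1}g)_i(s)\,ds.$$

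For $s$ between $t$ and $a_l(t)$,

$$\Lambda_l(t)-\Lambda_l(s)\le W(t)-W(s)-\nu|t-s|.\tag{4}$$

For $l=i$ this is an identity. For $l\ne i$ it follows from the gaps between the entries of the slopes. The exponential factor in $\mathcal M$ equals $e^{-W(s)-\nu|s-t_0|}$. Thus $\mathcal G$ and $\mathcal M$ are bounded in the weighted norm, uniformly in $T$.

Suppose $\dot\zeta=J(\gamma)\zeta+g$ and $|\zeta|\le1$. By variation of constants, $\mathcal Mg$ and $\zeta-\mathcal Gg$ consist of boundary terms at $t_\pm$. By (4),

$$|\mathcal Mg|+\|\zeta-\mathcal Gg\|_W\le Ce^{-ET}.\tag{5}$$

**Independence of the equations.** Let $M$ be the $p\times p$ matrix with one row $\mathcal M(B\phi(\gamma)^\intercal)$ for each valley. We choose the connecting loops so that $M^{-1}$ stays bounded.

Take a valley in coordinate $i$ whose bottom is at connection $j$. Factor $K_j=L_jU_j$, with $L_j$ unit lower triangular and $U_j$ upper triangular. Evaluate $Q$ at the end of this connection. By Lemma 6 and the limit of $\wedge^k\Sigma_j^{n_j}$ used above:

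- the span of its first $k$ columns tends to that of the first $k$ columns of $K_j$;
- the span of its remaining columns tends to $\operatorname{span}(e_{k+1},\dots,e_D)$.

Hence row $i$ of $Q^{-1}$ tends in direction to row $i$ of $L_j^{-1}$, which we call $\psi^\intercal$.

The integrand defining the row of $M$ is $O(e^{-\nu|s-t_0|})$. By dominated convergence, this row, multiplied by a scalar of modulus bounded above and below, tends to

$$\psi^\intercal(K_jV^-+R_j+V^+).$$

Here $V^\pm$ do not depend on the connecting loops. Row $l\ge i$ of $V^-$ is $\int_{-\infty}^0e_l^\intercal\Phi(0,s)B\phi^\intercal ds$ along the periodic extension of $\sigma_j$, in its eigenbasis. Row $l\le i$ of $V^+$ is the same integral over $[0,\infty)$ along $\sigma_{j+1}$. These converge because the $i$th Floquet exponent is negative before the vertex and positive after it. The other rows are set to zero, since they meet zero entries of $\psi^\intercal K_j$ and $\psi^\intercal$.

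The determinant of the $p$ limiting rows is a rational function of the pairs $(K_j,R_j)$, with only leading minors of the $K_j$ in its denominator. Multiply it by a high power of the product of all these minors to obtain a polynomial that vanishes whenever a minor does.

This polynomial does not vanish identically on $G^{N-1}$. Indeed, Lemma 3(a) supplies $K_j$ with nonzero minors, and Lemma 5 leaves the $R_j$ free. Valleys with bottoms at the same connection use different rows of $L_j^{-1}$, so the limiting rows can be prescribed arbitrarily. By Zariski density, the polynomial is nonzero at some tuple of actual loops in $\Omega$. Fix these loops. Then $\|M^{-1}\|\le C$ for large $T$.

**The iteration.** The true deviations $\zeta=\xi-\gamma$ and $\Delta=\theta-\theta_0$ satisfy

$$\dot\zeta=J(\gamma)\zeta+B\big[\phi(\gamma)^\intercal\Delta+\mathcal N(t,\zeta,\Delta)+\bar u\big],$$

where

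$$\bar u=u+f_{\theta_0}(\gamma)-\gamma^{(m)},$$

$$\mathcal N=f_{\theta_0+\Delta}(\gamma+\zeta)-f_{\theta_0}(\gamma)-\partial f_{\theta_0}(\gamma)\zeta-\phi(\gamma)^\intercal\Delta.$$

Let $\mathcal N_\rho$ be $\mathcal N$ with $\zeta$ and $\Delta$ first projected onto balls of radius $\rho\le1$. It is $C\rho$-Lipschitz in $(\zeta,\Delta)$ at each time.

Number the valleys by $v\in[1\ldots p]$, and give each its own function $\zeta^v$ on its interval. Compute $\bar u$ from the log, start from zero, and iterate

$$\begin{aligned}g^v&=B\big[\mathcal N_\rho(\cdot,\zeta^v,\Delta)+\bar u\big],\\ \Delta_{\rm new}&=-M^{-1}(\mathcal M^vg^v)_{v=1}^p,\\ \zeta^v_{\rm new}&=\mathcal G^v\big(B\phi(\gamma)^\intercal\Delta_{\rm new}+g^v\big).\end{aligned}\tag{6}$$

Use the norm $\max(|\Delta|,\max_v\|\zeta^v\|_{W^v})$. Since every $W^v\ge0$, the map (6) is $C\rho$-Lipschitz. Fix $\rho$ so that $C\rho\le1/2$.

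Consider the point formed by the true $\Delta$ and the restrictions of the true $\zeta$. By (5), the map moves this point by at most $C(e^{-ET}+\eta)$. Each step therefore halves the distance to it, up to that additive error. The initial distance is at most $\rho$. Taking $\hat\theta=\theta_0+\Delta$ after $r$ steps proves the theorem. ∎

*Remark.* Each step consists of scalar linear filters and one $p\times p$ linear solve, and $O(T)$ steps suffice. No nonconvex minimization is involved. With an imperfect log, accuracy $O(\eta)$ is reached in time $E^{-1}\log(1/\eta)+O(1)$.

## 7 No experiment does better

*Proof of Theorem 1(b).* Fix $E_p<E'<E$. Let $C_0$ be a large constant depending only on $A$, $B$ and bounds for $f$ and its first two derivatives on a fixed neighborhood of $\overline\Omega\times\{\theta_0\}$. Choose an integer $N$ with $5C_0/N<E-E'$, and put

$$\ell=T/N,\qquad\Gamma=e^{C_0\ell}.$$

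The other constants in this proof may depend on $N$.

**Putting the run in general position.** Run the controller with $\theta=\theta_0$, $\xi(0)=\xi_*$ and no errors. This produces measurements $z^0$, a command $u^0$, and a path $\gamma^0$ in $\Omega$ with bounded $m$th derivative.

Divide $[0,T]$ into $N$ blocks of length $\ell$. Each ends with a window of the duration $S$ given by Lemma 3(b). Let $X_j$ be the transition matrix of block $j$ before its window. Put $\kappa_j=\kappa(X_j)$ and $\Lambda(j)=\kappa_1+\dots+\kappa_j$.

By the singular value decompositions of the $X_j$, there is an orthogonal $O'$ such that

$$\prod_{k=1}^De^{-\Lambda_{\le k}(N)}\,{\det}_k(K_NX_N\cdots K_1X_1O')\tag{7}$$

equals $1$ for suitable orthogonal $K_1,\dots,K_N$.

Fix a small $\delta'>0$. By Lemma 3(b), we can perturb $\gamma^0$ inside the windows, by at most $\delta'$ in $C^m$ norm, so that (7) has modulus at least $c$ at the window transition matrices. Call the new path $\gamma$. Each factor of (7) is bounded above, so each is also bounded below in modulus.

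Lemma 6 now shows that the block matrices of $\gamma$ have the form

$$\Phi_j=Q_je^{\kappa_j}Q_{j-1}^{-1},\qquad\|Q_j^{\pm1}\|\le C.$$

By Lemma 4, the points $\Lambda(j)/T$ lie within $O(1/T)$ of the values of a profile at the times $j/N$. For large $T$, the sequence $\Lambda(j)$ therefore has fewer than $p$ valleys of depth $E'T$. Apply Lemma 7 with $a=E'T$ and $L=C_0\ell$ to obtain $k_j$ and $W_j$.

**An odd equation.** We seek trajectories $\gamma\pm\zeta$ with parameters $\theta_0\pm\Delta$ and a common input. Write $f_\pm=f_{\theta_0\pm\Delta}(\gamma\pm\zeta)$. It suffices to solve

$$\dot\zeta=A\zeta+\tfrac12B(f_+-f_-),\tag{8}$$

because both trajectories then satisfy (1) with

$$u=\gamma^{(m)}-\tfrac12(f_++f_-).\tag{9}$$

Equation (8) is odd in $(\zeta,\Delta)$. Over block $j$, its solution map is

$$\zeta_j=\Phi_j\zeta_{j-1}+g_j(\zeta_{j-1},\Delta),$$

with $g_j$ odd. If $|\zeta_{j-1}|+|\Delta|\le\Gamma^{-1}$, Grönwall's inequality bounds the solution throughout the block by $\Gamma(|\zeta_{j-1}|+|\Delta|)$. It also gives

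$$|g_j(0,\Delta)|\le\Gamma|\Delta|,\qquad\|\partial_\zeta g_j\|\le\Gamma(|\zeta_{j-1}|+|\Delta|).\tag{10}$$

In the variables $y_j=e^{-W_j}Q_j^{-1}\zeta_j$, the equations read

$$y_{j,i}=e^{\kappa_{j,i}-W_j+W_{j-1}}\,y_{j-1,i}+\tilde g_{j,i},\qquad\tilde g_j=e^{-W_j}Q_j^{-1}g_j.\tag{11}$$

The multiplier is at most $1$ if $i>k_j$, and at least $1$ if $i\le k_j$.

**Solving all but $\operatorname{up}(k)$ of the equations.** Solve (11) for $y_{j,i}$ when $i>k_j$, and for $y_{j-1,i}$ when $i\le k_j$. The variable $y_{j,i}$ is assigned twice exactly when $k_j<i\le k_{j+1}$. In each such case, set aside the forward equation. This removes $\operatorname{up}(k)<p$ equations. Set all unassigned variables to zero.

These rules define a linear map $\tilde g\mapsto y$ of norm at most $N$ in the maximum norm. Put

$$\varrho=e^{-E'T}\Gamma^{-3},\qquad r=\varrho\,\Gamma^{-2}.$$

For $\|y\|_\infty\le\varrho$ and $|\Delta|=r$, we have $|\zeta_j|\le C\Gamma^{-3}$. By (10) and $|W_j-W_{j-1}|\le C_0\ell$, the map $y\mapsto\tilde g$ has Lipschitz constant at most $C\Gamma^{-1}$. Its value at $y=0$ has norm at most $C\Gamma^{-1}\varrho$.

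For large $T$, the composition of the two maps is thus a contraction of the ball $\|y\|_\infty\le\varrho$. Its unique fixed point is continuous and odd in $\Delta$.

**The remaining equations.** The residuals of the equations set aside form a continuous odd map from the sphere $\{|\Delta|=r\}\subset\mathbb R^p$ to a space of dimension less than $p$. By the Borsuk–Ulam theorem, this map has a zero. At that zero we obtain a solution of (8) on all of $[0,T]$, with $\sup|\zeta|\le C\Gamma^{-2}$.

Both trajectories $\gamma\pm\zeta$ lie within $C\delta'+o(1)$ of $\gamma^0$, and the input (9) lies within $C\delta'+o(1)$ of $u^0$. The constant multiplying $\delta'$ does not depend on $\delta'$. Take $\delta'$ small enough that these distances are below $\delta$ for large $T$.

In each of the two scenarios, choose the sensor errors so that the measurements equal $z^0$. The controller then commands $u^0$, and $w=u-u^0$ is admissible. The estimator receives identical data in both scenarios. In one of them its error is at least

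$$|\Delta|=e^{-(E'+5C_0/N)T}\ge e^{-ET}.\qquad∎$$

## 8 Filtering and tracking

**Lemma 9 (Tracking).** *Fix $\rho>0$. Consider references that start at $\xi_*$, stay in a fixed compact subset of $\Omega$, and have $|\gamma^{(m)}|\le C'$. There are $\delta,C>0$ such that, for every $h\le\delta$, some controller with $|u^c|\le C$ ensures $\xi\in\Omega$ and $|\xi-\gamma|\le\rho$ in every $\delta$-scenario.*

*Proof.* Use one sample every $\tau$ time units, where $\tau\in[\tau_0/2,\tau_0]$ is a multiple of $h$ and $\tau_0\le1$ will be chosen small. Take $\delta\le(\tau_0/2)^m$, and use $x_*$ as the reading at time $0$.

Let $u^c=\gamma^{(m)}+v$, with $v$ constant between readings. Let $y$ be the output tracking error, and put $\tilde y(s)=\tau^{-m}y(\tau s)$. Then $\tilde y^{(m)}=v+f_\theta(\xi)+w$. The last two terms are bounded while $\xi\in\Omega$. The initial state of $\tilde y$ and its reading errors have size at most $1$.

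An integrator chain with unit sampling period and zero-order hold is controllable and observable. Fix a stabilizing observer-based compensator for it. This bounds $v$ and $\tilde y,\dots,\tilde y^{(m-1)}$ independently of $\tau$. Hence $|\xi-\gamma|\le C\tau$ while $\xi\in\Omega$. For small $\tau_0$, this is less than both $\rho$ and the distance from the reference to $\partial\Omega$. So the state never leaves $\Omega$. ∎

The independent measurement noise of [1] need not be small. Fast sampling reduces it to the previous case.

**Corollary 10 (Random noise).** *In Theorem 1(a), let the sensor errors instead be independent, with mean zero and $\mathbb E|\epsilon_i|^2\le\sigma^2$ for a known $\sigma$. Then the conclusion holds with probability at least $1-CTe^{-c/h}$.*

*Proof.* In Lemma 9, $|\dot x|\le C_1$ as long as all earlier readings were accurate to $\delta$. Fix $b\le\tau_0/2$ with $C_1b\le\delta/(2\sqrt d)$.

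At each reading time, split the samples from the preceding interval of length $b$ into groups of a fixed size. Use the coordinatewise median of the group means as the reading. By Chebyshev's inequality, the group size can be chosen so that each coordinate of a group's mean noise exceeds $\delta/(2\sqrt d)$ in modulus with probability at most $1/4$.

By Hoeffding's inequality and a union bound, all medians of the noise means are at most $\delta/(2\sqrt d)$ in modulus, except with probability $CTe^{-c/h}$. On this event, induction over the reading times shows that every reading is accurate to $\delta$. ∎

## 9 Example: van der Pol oscillator

Add an input to the first example of [1]:

$$\ddot x=\theta_1(1-x^2)\dot x+\theta_2x+u.$$

Take nominal values $\theta_1>0$ and $\theta_2=-\omega^2<0$. Let $\Omega=\{|x|<X,\ |\dot x|<V\}$, with $X>1$ and $V>0$. We claim that

$$E_2=\frac{\theta_1}{2}\Big(1-\frac1{X^2}\Big).$$

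For the parameters $(40,-400)$ of [1] and $X=2$, this gives $E_2=15$.

Put $g(x)=\theta_1(1-x^2)$. For a variation $y$ of $x$, the coordinates $(\omega y,\ \dot y-g(x)y)$ turn $J$ into

$$\begin{pmatrix}g(x)&\omega\\-\omega&0\end{pmatrix}.$$

These matrices generate $\mathfrak{gl}_2$, so Assumption 2 holds. The range of $g$ on $\Omega$ has closure $[-b,a]$, where $a=\theta_1$ and $b=\theta_1(X^2-1)$.

*Upper bound.* The symmetric part of the matrix is $\operatorname{diag}(g,0)$ and its trace is $g$. On a periodic path, $\sum_i\lambda_i^\pm$ is therefore at most the time average of $g^\pm$. Thus

$$\frac1a\sum_i\lambda_i^++\frac1b\sum_i\lambda_i^-\le1\quad\text{on }\mathcal J.$$

Two valleys of depth $E$ need total rise and total fall of at least $2E$ each. So $E_2\le ab/(2(a+b))$.

*Lower bound.* Start at rest at $x=1$, move to $x_1$, wait a long time, and return. Then wait at $x=1$ for a time $t\in[0,\pi/\omega]$. This last wait contributes a rotation that runs from $I$ to $-I$, so some $t$ makes the total trace zero. The two eigenvalues then have equal modulus.

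As the long wait grows, the Floquet vector tends to $\frac12(g(x_1),g(x_1))$. Hence $\mathcal J$ contains $-\frac12(b,b)$ and $\frac12(a,a)$. Descending with the first slope and ascending with the second gives one valley in each coordinate, of depth $ab/(2(a+b))$. This equals the claimed value.

## 10 Example: pendulum

Let
$$\ddot x=-\theta_1\sin x-\theta_2\dot x+u,$$
with nominal values $\theta_1>0$ and $0\le\theta_2\le2\sqrt{\theta_1}$. Use the same box with $X>\pi$. The Jacobians span a space containing $e_{21}$ and $e_{12}-\theta_2e_{22}$, where $e_{ij}$ are the matrix units. These generate a Lie algebra containing $\mathfrak{sl}_2$.

Every Floquet vector has $\lambda_1+\lambda_2=-\theta_2$. So $\lambda_1\ge-\theta_2/2$, and the second coordinate is not active.

Put $\omega^2=\theta_1+\theta_2^2/4$. For a variation $y$, the function $\tilde y=e^{\theta_2t/2}y$ satisfies $\ddot{\tilde y}=q(t)\tilde y$ with $|q|\le\omega^2$. Therefore $\omega^2\tilde y^2+\dot{\tilde y}^2$ grows at rate at most $2\omega$, and $\lambda_1\le\omega-\theta_2/2$.

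The two bounds on $\lambda_1$ are attained by resting at $x=0$ and at $x=\pi$. Corollary 2 gives

$$E_2=\frac{\theta_2}{4}\Big(1-\frac{\theta_2}{2\omega}\Big).$$

Without friction the exponent is zero, although the inverted pendulum is exponentially unstable. Instability alone is not enough.

## 11 Example: Lorenz system

Take the Lorenz model of [1], with features $x_1,x_2,x_3,x_1x_2,x_1x_3$ in each equation, so that $p=15$. Add an input to each equation. At the usual parameter values,

$$J(x)=\begin{pmatrix}-10&10&0\\28-x_3&-1&-x_1\\x_2&x_1&-8/3\end{pmatrix}.$$

The Lie algebra contains $e_{21}$, $e_{31}$, $e_{32}-e_{23}$ and $Y=J(0)-28e_{21}$. The bracket $[Y,e_{31}]$ supplies $e_{32}$, and hence $e_{23}$. The bracket $[Y,e_{21}]$ supplies $e_{11}-e_{22}$, whose bracket with $Y$ supplies $e_{12}$. These generate $\mathfrak{sl}_3$.

Let $\Omega$ be a ball containing $0$ and $(0,0,30)$. The largest eigenvalue of $J$ exceeds $11.8$ at the first point and equals $-8/3$ at the second. By Corollary 2, $E_{15}>0.14$. All fifteen coefficients can be identified with error $O(e^{-0.14T})$.

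## 12 Conclusion

Under Assumptions 1–3, the optimal error exponent of a finite-precision loop is found by counting valleys in integrated Floquet exponents. Every smaller exponent is attained by a fixed reference, a linear tracking controller and a contractive estimator.

The lower bound uses actuator errors, chiefly to prevent exponentially precise alignment of expanding and contracting directions. With a perfect actuator or random sensor noise, the exponents below $E_p$ remain attainable, but we have not shown that they are the best possible. Underactuated plants and unknown input gains also remain open.

## Appendix A. Related work

### A.1 Direct methods

The model class and two of the examples come from [1]. Its sequel [2] gives finite-sample $L^p$ bounds for a sample-splitting instrumental variables estimator. On a fixed horizon, smoothing estimators attain the rate $n^{-1/2}$ [3, 4]. These works analyze a given trajectory and reduce noise by averaging.

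### A.2 Feedback and experiment design

Worst-case identification of linear plants under bounded noise is studied in [5], and active learning under process noise in [6, 7]. Feedback is used to simplify nonlinear identification in [8], and to observe unstable periodic motions in [9].

Exponential refinement through feedback is the principle of Schalkwijk–Kailath coding [10], which Elia [11] relates to stabilization. Pedram and Tanaka [12] apply feedback coding to bound the rate of linear identification. Hung [13] observed that special trajectory segments in chaotic systems carry exceptional information about parameters. We know of no published determination of the exponent studied here.

### A.3 Sources of the techniques

The set $\mathcal J$ is a control version of the joint spectrum of Breuillard and Sert [14], and is related to the Floquet spectrum of [15]. Lemma 4 adapts known arguments from [14, 16].

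The functional $\mathcal M$ is a Melnikov integral, and solving with a jump at the bottom of a valley follows the approach of Palmer and X.-B. Lin [17, 18]. The construction of $v$ in Appendix D is in the spirit of Livšic's theorem [19]. Lemma 7 uses the level-set decomposition of total variation. Its scalar case is related to the taut string [20].

## Appendix B. Proof of Lemma 3

Loops of a given duration form an affine space, and $(\Phi,R)$ is analytic along every line in this space. Shrinking a loop toward the constant loop at $\xi_*$ puts it in $\Omega$. Consequently, loops in $\Omega$ and loops in $\mathbb R^D$ give the same Zariski closure, both for $(\Phi,R)$ and for the normalized matrices. By Assumption 2, no nonzero homogeneous polynomial vanishes on all loops in $\Omega$.

**(a)** The polynomials of a fixed degree form a finite-dimensional space. Finitely many evaluations at loops therefore determine $\pi$, and their maximum modulus is a norm equivalent to $\|\pi\|$.

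**(b)** We first show that one duration suffices for density. Let $Z_s$ be the Zariski closure in $PGL_D(\mathbb C)$ of the matrices of loops of duration $s$. It is irreducible: if two polynomials are nonzero at two loops, their product is not identically zero on the line through those loops.

Choose $s$ to maximize $\dim Z_s$. If $g$ is the matrix of a loop of duration $t$, then $gZ_s\subset Z_{s+t}$. Equality follows from irreducibility and maximality. Hence $gg'Z_s=g'gZ_s$ for any two loop matrices.

The stabilizer of $Z_s$ is closed, so by density it contains every commutator of $PGL_D(\mathbb C)$. These generate the group. Thus $Z_s=PGL_D(\mathbb C)$. Put $S=s+2$.

Suppose no $c$ works. By Arzelà–Ascoli, a sequence of counterexamples has a subsequence whose paths converge uniformly to a curve $\gamma$, and whose normalized polynomials converge to some $\pi\ne0$. Then $\pi(\Phi)=0$ for every perturbation of $\gamma$ in $C_c^\infty(0,S)$ of norm at most $\delta'$.

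By analyticity, the size restriction can be dropped. By approximation in $C^{m-1}$, we get $\pi(\Phi)=0$ for every path of duration $S$ with the endpoints of $\gamma$. Such a path may go to $\xi_*$ in unit time, run any loop of duration $s$, and go to the final state in unit time. This contradicts $Z_s=PGL_D(\mathbb C)$. ∎

## Appendix C. Proof of Lemma 4

The set $\mathcal J$ is bounded because $J$ is bounded on $\Omega$.

For invertible $X$ and $Y$, consider

$$\pi(K,K')=\prod_{k=1}^D\frac{\operatorname{tr}\wedge^k(KXK'Y)}{\|\wedge^kX\|\,\|\wedge^kY\|}.$$

Suitable orthogonal $K,K'$ make $KXK'Y$ conjugate to $e^{\kappa(X)+\kappa(Y)}$, and then $\pi\ge1$. By Lemma 3(a), $|\pi|\ge c$ for two loops from a fixed finite set. Each factor is bounded above, so each is bounded below in modulus.

The spectral radius of $\wedge^k(KXK'Y)$ is therefore comparable to $\|\wedge^kX\|\,\|\wedge^kY\|$ for every $k$. So the ordered logarithms of the eigenvalue moduli of $KXK'Y$ equal

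$$\kappa(X)+\kappa(Y)+O(1).\tag{12}$$

By Assumption 1, any path in $\Omega$ extends to a loop in $\Omega$, changing its duration and its $\kappa$ by $O(1)$. Taking $Y=I$ in (12) gives the distance bound.

Next, run two periodic paths with Floquet vectors $\lambda$ and $\lambda'$ for time $\ell$ each. Their values of $\kappa$ are $\ell\lambda+o(\ell)$ and $\ell\lambda'+o(\ell)$. By (12), there are loops in $\Omega$ whose Floquet vectors tend to $(\lambda+\lambda')/2$. So $\mathcal J$ is convex, and the Floquet vectors of loops are dense in it.

Finally, every Zariski dense subsemigroup of $SL_D(\mathbb R)$ contains a matrix whose eigenvalues have distinct moduli [21; 22, Chapter 6]. Thus none of the hyperplanes $\lambda_i=\lambda_{i+1}$ contains $\mathcal J$. Neither does the hyperplane $\lambda_i=0$ when $i$ is active. By convexity, the regular vectors are relatively open and dense in $\mathcal J$. The last claim follows. ∎

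## Appendix D. Proof of Lemma 5

Identify $(\Phi,R)$ with $\begin{pmatrix}\Phi&R\\0&I\end{pmatrix}$. Concatenation multiplies these matrices. The Zariski closure of a semigroup of invertible matrices is a group, so $G$ is a group. By Appendix B, it contains the pairs of all loops in $\mathbb R^D$.

Let $\mathcal U=\{R:(I,R)\in G\}$. This is an algebraic subgroup of a complex vector space, so it is a linear subspace. Conjugation shows that it is invariant under left multiplication by loop matrices, and these span all matrices. Hence $\mathcal U$ consists of all matrices vanishing on some subspace $\mathcal V\subset\mathbb C^p$. We must show that $\mathcal V=0$.

The action of $G$ on $\mathbb C^D\oplus\mathcal V$ factors through $G/\mathcal U$, which acts faithfully and irreducibly on $\mathbb C^D$. In characteristic zero, an algebraic group with a faithful irreducible representation is reductive, and all its rational representations are completely reducible [23]. So $\mathbb C^D$ has an invariant complement in $\mathbb C^D\oplus\mathcal V$. This complement is a graph over $\mathcal V$, so it is fixed pointwise.

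Suppose $\mathcal V\ne0$. Taking real or imaginary parts gives real vectors $v_*$ and $\Delta\ne0$ such that

$$\Phi v_*+R\Delta=v_*\quad\text{for every loop}.$$

Transport $v_*$ by (2) along a path from $\xi_*$ to $\xi$, and call the result $v(\xi)$. It does not depend on the path, since two paths can be closed by the same return path and transport is injective. Hermite polynomial paths show that $v$ is smooth. The value of $x^{(m)}$ at any state is arbitrary, so

$$\partial v(\xi)\,(A\xi+Ba)=J(\xi)v(\xi)+B\phi(\xi)^\intercal\Delta\quad\text{for all }a\in\mathbb R^d.\tag{13}$$

Write $v=(v_0,\dots,v_{m-1})$ and $\xi=(\xi_0,\dots,\xi_{m-1})$ in blocks of size $d$. We claim that $v_0,\dots,v_k$ do not depend on $\xi_k,\dots,\xi_{m-1}$. For $k=m-1$, this follows by varying $a$.

If the claim holds for some $k\ge1$, then for $j<k$ equation (13) gives

$$v_{j+1}=\sum_{i<k}(\partial_{\xi_i}v_j)\,\xi_{i+1}.$$

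Differentiating in $\xi_k$ yields $\partial_{\xi_{k-1}}v_j=0$. This proves the claim for $k-1$.

Thus $v_0$ is constant, and (13) makes the other blocks zero. Its last block now reads $0=\partial_xf_{\theta_0}(\xi)\,v_0+\phi(\xi)^\intercal\Delta$. This contradicts Assumption 3. ∎

## Appendix E. Proof of Lemma 6

The leading minors of $X=O\Phi(T,0)O'$ are nonzero. So there is a unit upper triangular $U$ for which $XU$ is lower triangular. Put

$$Q(t)=\Phi(t,0)\,O'U\,e^{-\Lambda(t)}.$$

The factorization and the statements about columns follow directly. It remains to bound $Q^{\pm1}$.

Let $q_i$ be the columns of $Q(t)$, and let $\omega_k=q_1\wedge\dots\wedge q_k$. Let $\alpha_k$ be the wedge product of the first $k$ rows of $O\Phi(T,t)$, multiplied by $e^{\Lambda_{\le k}(t)-\Lambda_{\le k}(T)}$. The hypotheses give

$$|\omega_k|\le C,\qquad|\alpha_k|\le C,\qquad|\alpha_k(\omega_k)|=e^{-\Lambda_{\le k}(T)}|{\det}_kX|\ge c.$$

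The ratio $|\alpha_k(\omega_k)|/(|\alpha_k||\omega_k|)$ is the product of the cosines of the principal angles between $\operatorname{span}(q_1,\dots,q_k)$ and $\operatorname{span}(q_{k+1},\dots,q_D)^\perp$. Every cosine is therefore at least $c$. So the projection onto the span of the first $k$ columns, along the others, is bounded for every $k$.

It follows that the matrix with columns $q_i/|q_i|$ has bounded inverse, and that $|\omega_k|$ is comparable to $\prod_{i\le k}|q_i|$. Since $c\le|\omega_k|\le C$ for every $k$, we obtain $c\le|q_i|\le C$. ∎

## Appendix F. Proof of Lemma 7

For each $i\in[0\ldots D+1]$, let $\chi^i\in\{0,1\}^N$ maximize

$$F_i(\chi)=\sum_j\chi_j\kappa_{j,i}-a\operatorname{up}(\chi).$$

We may take $\chi^0\equiv1$ and $\chi^{D+1}\equiv0$.

Each upward jump of $\chi^i$ lies between a maximal run of zeros and a maximal run of ones. Flipping either run removes one upward jump. By optimality, $\kappa_{j,i}$ sums to at most $-a$ on the first run and to at least $a$ on the second. These are valleys of depth $a$ with disjoint intervals, so $\sum_i\operatorname{up}(\chi^i)<p$.

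Put $k=\chi^1+\dots+\chi^D$. Then $\operatorname{up}(k)<p$. For $k'\in[-1\ldots D+1]^N$, define

$$F(k')=\sum_j\sum_{i=0}^{k'_j}\kappa_{j,i}-a\operatorname{up}(k').$$

Splitting $k'$ into its level sets gives

$$F(k')=\sum_iF_i(\mathbf 1\{k'\ge i\})\le\sum_iF_i(\chi^i)\le F(k).$$

The last step uses the ordering of the entries of $\kappa_j$ and the subadditivity of $\operatorname{up}$. Thus $k$ maximizes $F$.

Adding or subtracting $1$ on an interval $I$ raises $\operatorname{up}(k)$ by at most $1$. Therefore

$$\sum_{j\in I}\kappa_{j,k_j+1}\le a,\qquad-\sum_{j\in I}\kappa_{j,k_j}\le a.\tag{14}$$

Now consider walks on $[0\ldots N]$. Give the step $j-1\to j$ weight $\kappa_{j,k_j+1}$, and the step $j\to j-1$ weight $-\kappa_{j,k_j}$. Let $W_j$ be the largest weight of a walk ending at $j$, allowing the empty walk.

A step and its reversal have nonpositive total weight, so monotone walks suffice. By (14), $0\le W_j\le a$. Extending a best walk by one step gives

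$$W_j\ge W_{j-1}+\kappa_{j,k_j+1},\qquad W_{j-1}\ge W_j-\kappa_{j,k_j}.$$

These are the required inequalities. ∎
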